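# A short proof of the asymptotic normality of the high-dimensional empirical likelihood ratio under a fourth moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract** This article gives a short proof of the theorem of Liu, Zou and Wang (2013) on the asymptotic normality of the empirical likelihood ratio for a mean whose dimension $p$ tends to infinity with the sample size $n$. The observations are independent and identically distributed with a nonsingular covariance matrix. The only further assumption is that the Euclidean norm of a standardized observation has fourth moment $o(n)$, which follows from two of the conditions of that theorem. We bound the ratio from both sides by means of one least squares fit, and we control the fit with three elementary moment estimates. The Lagrange equation is never solved or expanded, and finiteness of the ratio needs no separate argument. An example shows that $o(n)$ cannot be replaced by $O(n)$.

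## 1 Introduction

In many applications the number of variables is too large to be treated as fixed, and classical procedures have to be justified afresh with a dimension that grows with the sample size. The empirical likelihood (EL) of Owen (1988, 1990) is one such procedure. It yields tests and confidence regions without a parametric model; see Owen (2001).

We consider the EL for a mean. For each $n$, let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) vectors of dimension $p=p_n$, with mean $\mu_{0n}$ and nonsingular covariance matrix $\Sigma_n$. The empirical likelihood ratio (ELR) is

$$
\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_i(X_i-\mu)=0\Big\}, \tag{1}
$$

with the value $+\infty$ if no weights satisfy the constraints. For a fixed distribution, $\mathrm{EL}_n(\mu_{0n})$ has a $\chi^2_p$ limit (Owen 1990). When $p\to\infty$, the corresponding statement is

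$$
\{\mathrm{EL}_n(\mu_{0n})-p\}/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1). \tag{2}
$$

Hjort et al. (2009) obtained (2) for bounded components and $p=o(n^{1/3})$, under eigenvalue conditions. Chen et al. (2009) assumed a linear structure for the data and reached rates that approach $n^{1/2}$ as more moments are assumed. Liu et al. (2013) replaced that structure by moment conditions, and theirs is the theorem treated here. Peng and Schick (2013) recast Owen's argument as a set of deterministic inequalities, which give (2) for $p=o(n^{1/4})$ when the components are orthonormal with bounded fourth moments. Recently, Shen and Xu (2026) proved (2) for uniformly sub-Gaussian standardized data with $p^3(\log n)^2/n^2\to0$. Their result does not contain that of Liu et al. (2013), which allows data with only finitely many moments.

All these arguments study the optimal Lagrange multiplier of (1), which must be shown to exist and be small before the ELR can be expanded. The proof of Liu et al. (2013) uses Vapnik–Chervonenkis theory for existence, followed by eigenvalue perturbation bounds, moment calculations for third-order tensors and a series expansion of the inverse sample covariance matrix.

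Our objective is a proof that needs none of these steps. It rests on two observations. First, let $t$ be the vector of fitted values when the constant $1$ is regressed on the centered data. If the $t_i$ are small, weights proportional to $1-t_i$ bound the ELR from above, and the numbers $1+t_i$ bound it from below. Second, $t$ is close to an explicit vector of leave-one-out inner products, whose fourth moments can be computed in one line. The only limit theorem we quote is the martingale central limit theorem.

Several ingredients are known. The weights proportional to $1-t_i$ are those of the Euclidean, or least squares, likelihood (Brown and Chen 1998; Owen 2001). Working directly with the weights is familiar in fixed dimension (Duchi et al. 2021), and Namkoong (2026) uses least squares weights as feasible points there. Our lower bound is the easy half of the duality used by Hjort et al. (2009). Leave-one-out arguments and Hoeffding decompositions also appear in Shen and Xu (2026). The martingale treatment of the leading quadratic form is standard (Portnoy 1988; Bai and Saranadasa 1996; Peng and Schick 2018). What we add is the two-sided bound in terms of the $\ell_4$ norm of $t$ (Lemma 1) and the projection identity (9) that controls this norm.

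Section 2 states the main result and deduces the theorem of Liu et al. (2013). Section 3 treats the approximation by Hotelling's statistic, and Sect. 4 discusses sharpness. The proofs of the theorem and the propositions are in the Appendix.

## 2 Asymptotic results

Let $\|\cdot\|$ be the Euclidean norm, and put

$$
Y_i=\Sigma_n^{-1/2}(X_i-\mu_{0n}),\qquad \bar Y=\frac1n\sum_{i=1}^nY_i,\qquad S_n=\frac1n\sum_{i=1}^nY_iY_i^{\mathsf T},\qquad K_n=n\|\bar Y\|^2 .
$$

Then $\mathrm EY_1=0$ and $\mathrm EY_1Y_1^{\mathsf T}=I$. At $\mu=\mu_{0n}$, the last constraint in (1) is equivalent to $\sum_iw_iY_i=0$. We write $\mathrm{EL}_n$ for $\mathrm{EL}_n(\mu_{0n})$ and impose one condition.

**Condition (M)** $\kappa_n\equiv\mathrm E\|Y_1\|^4=o(n)$.

Since $\kappa_n\ge(\mathrm E\|Y_1\|^2)^2=p^2$, condition (M) entails $p=o(n^{1/2})$.

**Theorem 1** *Assume condition* (M). *Then $\mathrm{EL}_n$ is finite with probability tending to one, and $\mathrm{EL}_n=K_n+o_p(\sqrt p)$. If also $p\to\infty$, then* (2) *holds.*

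We now compare this with Liu et al. (2013). They take $\mu_{0n}=0$ and $p\to\infty$, and assume that the smallest eigenvalue of $\Sigma_n$ exceeds a constant $c_0>0$. Let $\gamma_1(\Sigma_n)$ be the largest eigenvalue, let $\alpha^{i_1\ldots i_k}=\mathrm E(Y_{1i_1}\cdots Y_{1i_k})$, and sum over repeated indices. Their conditions are as follows.

- **(C1)** $p^{-1}\sum_{j=1}^p\mathrm E|X_{1j}|^q<C$ for some constants $C>0$ and $q\ge4$;
- **(C2)** $(\mathrm E\|X_1\|^q)^{1/q}\gamma_1^{3/2}(\Sigma_n)=o(n^{(q-2)/(2q)}p^{-1/2})$;
- **(C3)** $p^{2+4/q}/n\to0$;
- **(C4)** $p=o(n^{2/5})$;
- **(C5)** $\alpha^{iijj}=O(p^2)$;
- **(C6)** $\alpha^{ijk}\alpha^{ijk}=O(p^{5/2})$ and $\alpha^{ijj}\alpha^{ikk}=O(p^{5/2})$.

Because $\alpha^{iijj}=\kappa_n$, conditions (C3) and (C5) give $\kappa_n=O(p^2)=o(n)$. Theorem 1 therefore contains their Theorem 1.

**Corollary 1** *Let $p\to\infty$. Under conditions* (C3) *and* (C5), (2) *holds. In particular, it holds under* (C1), (C2), (C3) *and* (C5) *together with either* (C4) *or* (C6).

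Bounded fourth moments already suffice for the whole range $p=o(n^{1/2})$. Indeed, (C1) with $q=4$ and the lower bound on the eigenvalues give

$$
\kappa_n\le c_0^{-2}\,p\sum_{j=1}^p\mathrm EX_{1j}^4\le c_0^{-2}Cp^2 .
$$

It is also easy to see why (C6) is not needed. The components of $Y_1$ are orthonormal, so Bessel's inequality, applied to each $Y_{1i}Y_{1j}$ and to $\|Y_1\|^2$, bounds both sums in (C6) by $\kappa_n$. Thus (C5) implies (C6).

## 3 Approximation by Hotelling's T-square statistic

The calibration proposed by Liu et al. (2013) is based on $T_{nc}=n\bar Y^{\mathsf T}(S_n-\bar Y\bar Y^{\mathsf T})^{-1}\bar Y$. Their Proposition 1 states that this statistic approximates the ELR. Its hypotheses include (C5) and one of (C3) and (C4), so they imply (M). It is therefore covered by the next result.

**Proposition 1** *Under condition* (M), $\mathrm{EL}_n-T_{nc}=o_p(\sqrt p)$.

## 4 Discussion

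Condition (M) cannot be weakened to $\kappa_n=O(n)$. Fix $c>0$, let $\pi=c/n$, and let $B$ be a Bernoulli variable with mean $\pi$. Take

$$
Y_{11}=(B-\pi)/\sqrt{\pi(1-\pi)},
$$

and let the other components be independent symmetric signs, independent of $B$. Then $\kappa_n=\mathrm EY_{11}^4+p^2-1$, and $\mathrm EY_{11}^4\sim n/c$. With probability $(1-c/n)^n\to e^{-c}$, all $n$ observations have a negative first component. On that event $\mathrm{EL}_n=\infty$, so (2) fails.

If $p=o(n^{1/2})$ in this example, then $\kappa_n/n\to1/c$, which may be arbitrarily small. If $p=\lfloor n^{1/2}\rfloor$, then (C5) holds, so under (C5) alone the rate $p=o(n^{1/2})$ cannot be relaxed to $p=O(n^{1/2})$.

Condition (M) is nevertheless not necessary for particular distributions. Sub-Gaussian data allow faster growth (Shen and Xu 2026), and Theorem 1 does not cover that range.

## 5 Appendix

### 5.1 Appendix A: Proof of Theorem 1

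Theorem 1 follows from two propositions and Slutsky's theorem.

**Proposition 2** *Under condition* (M), *$\mathrm{EL}_n$ is finite with probability tending to one, and $\mathrm{EL}_n-K_n=o_p(\sqrt p)$.*

**Proposition 3** *Under condition* (M), *if $p\to\infty$, then $(K_n-p)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1)$.*

Put $\varepsilon=\kappa_n/n$, and take $n$ large enough that $\varepsilon\le1$. For $v\in\mathbb R^n$ let $|v|_4=(\sum_iv_i^4)^{1/4}$, so that $\max_i|v_i|\le|v|_4\le\|v\|$. Let $\mathbf Y$ be the $n\times p$ matrix with rows $Y_i^{\mathsf T}$, let $H$ be the orthogonal projection onto its column space, and let $\mathbf 1=(1,\ldots,1)^{\mathsf T}$. Define

$$
t=H\mathbf 1,\qquad s=\mathbf Y\bar Y=d+r,\qquad\text{where}\quad d_i=\frac1n\|Y_i\|^2,\quad r_i=\frac1n\sum_{j\ne i}Y_i^{\mathsf T}Y_j .
$$

Since $Ht=t$ and $Hs=s$,

$$
T_n\equiv\|t\|^2=\mathbf 1^{\mathsf T}t,\qquad K_n=\mathbf 1^{\mathsf T}s=t^{\mathsf T}s. \tag{3}
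$$

We need two lemmas. The first is deterministic.

**Lemma 1** *If $|t|_4\le1/2$, then $\mathrm{EL}_n$ is finite and $|\mathrm{EL}_n-T_n|\le2\|t\|\,|t|_4^2$.*

*Proof* The vector $\mathbf 1-t$ has positive entries and is orthogonal to the columns of $\mathbf Y$. By (3), its entries sum to $n-T_n$. Hence the weights $(1-t_i)/(n-T_n)$ are feasible in (1), and

$$
\mathrm{EL}_n\le-2\sum_i\log(1-t_i)+2n\log(1-T_n/n)\le-2\sum_i\log(1-t_i)-2T_n. \tag{4}
$$

Conversely, any feasible $w$ satisfies $\sum_iw_it_i=0$, because $t$ lies in the column space of $\mathbf Y$. The inequality $\log x\le x-1$ then gives

$$
\sum_i\log\{nw_i(1+t_i)\}\le\sum_i\{nw_i(1+t_i)-1\}=0,
$$

and therefore

$$
\mathrm{EL}_n\ge2\sum_i\log(1+t_i). \tag{5}
$$

For $|x|\le1/2$ we have $|2\log(1+x)-2x+x^2|\le2|x|^3$. As $\sum_it_i=\sum_it_i^2=T_n$, the right-hand sides of (4) and (5) are both within $2\sum_i|t_i|^3$ of $T_n$. Finally, $\sum_i|t_i|^3\le\|t\|\,|t|_4^2$ by the Cauchy–Schwarz inequality. $\square$

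The second lemma collects the moment estimates. Its first bound is essentially Lemma 7 of Liu et al. (2013), and we include the one-line proof. Write $W_k=Y_1+\cdots+Y_k$.

**Lemma 2** *If $\varepsilon\le1$, then*

(i) $\mathrm E\operatorname{tr}\{(S_n-I)^2\}\le\varepsilon$ *and* $\mathrm E\|d\|^2=\varepsilon$;

(ii) $\mathrm E(Y_{k+1}^{\mathsf T}W_k)^4\le4n^3\varepsilon$ *for $1\le k<n$, and* $\mathrm E|r|_4^4\le4\varepsilon$;

(iii) $\mathrm E\|\mathbf Y^{\mathsf T}(\mathbf 1-r)\|^2\le2n\varepsilon$.

*Proof* (i) The matrices $A_i=Y_iY_i^{\mathsf T}-I$ are i.i.d. with mean zero and $\mathrm E\operatorname{tr}(A_1^2)=\kappa_n-p$. Their average is $S_n-I$, so the first expectation equals $(\kappa_n-p)/n$. The second claim is immediate from the definition of $d$.

(ii) Given $Y_{k+1}$, the variables $Y_{k+1}^{\mathsf T}Y_j$, $j\le k$, are i.i.d. with mean zero and variance $\|Y_{k+1}\|^2$. Also $\mathrm E(Y_1^{\mathsf T}Y_2)^4\le\kappa_n^2$. Hence

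$$
\mathrm E(Y_{k+1}^{\mathsf T}W_k)^4=k\,\mathrm E(Y_1^{\mathsf T}Y_2)^4+3k(k-1)\kappa_n\le n\kappa_n^2+3n^2\kappa_n\le4n^3\varepsilon .
$$

Each $r_i$ has the distribution of $n^{-1}Y_n^{\mathsf T}W_{n-1}$, which gives the second claim.

(iii) Substituting $Y_iY_i^{\mathsf T}=I+A_i$, we get

$$
\mathbf Y^{\mathsf T}(\mathbf 1-r)=n\bar Y-\frac1n\sum_{i\ne j}Y_iY_i^{\mathsf T}Y_j=\bar Y-\frac1n\sum_{i<j}(A_iY_j+A_jY_i). \tag{6}
$$

The vector $A_iY_j+A_jY_i$ has conditional mean zero given any single observation. These vectors are therefore orthogonal in $L^2$ to one another and to $\bar Y$. Since $\mathrm E\|A_1Y_2\|^2=\mathrm E\operatorname{tr}(A_1^2)=\kappa_n-p$, the mean squared norm of (6) is at most

$$
\frac pn+\frac1{n^2}\binom n2\,4(\kappa_n-p)\le2\kappa_n=2n\varepsilon. \qquad\square
$$

*Proof of Proposition 2* By Lemma 2 and Markov's inequality,

$$
\|d\|=o_p(1),\qquad|r|_4=o_p(1),\qquad n^{-1}\|\mathbf Y^{\mathsf T}(\mathbf 1-r)\|^2=o_p(1), \tag{7}
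$$

and all eigenvalues of $S_n$ are at least $1/2$ with probability at least $1-4\varepsilon$. On that event $H=\mathbf Y(nS_n)^{-1}\mathbf Y^{\mathsf T}$, so

$$
\|Hv\|^2\le2n^{-1}\|\mathbf Y^{\mathsf T}v\|^2\qquad\text{for every }v\in\mathbb R^n. \tag{8}
$$

The choice $v=\mathbf 1$ gives $\|t\|^2\le2K_n$, which is $O_p(p)$ because $\mathrm EK_n=p$. The choice $v=\mathbf 1-r$ gives $\|H(\mathbf 1-r)\|=o_p(1)$. Now $Hs=s$ and $s=d+r$, so

$$
t-s=H(\mathbf 1-r)-Hd. \tag{9}
$$

Since $\|Hd\|\le\|d\|$, it follows from (7) and (9) that

$$
\|t-s\|=o_p(1),\qquad|t|_4\le\|t-s\|+\|d\|+|r|_4=o_p(1).
$$

Thus Lemma 1 applies with probability tending to one. By (3), $T_n-K_n=t^{\mathsf T}(t-s)$, and we conclude that

$$
|\mathrm{EL}_n-K_n|\le|\mathrm{EL}_n-T_n|+|T_n-K_n|\le\|t\|\,\big(2|t|_4^2+\|t-s\|\big)=o_p(\sqrt p). \tag{10}
$$

$\square$

For Proposition 3 we use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1 and the remarks after it). *For each $n$, let $(\xi_{nk})_k$ be a finite sequence of martingale differences with respect to a filtration $(\mathcal F_{nk})_k$. If $\sum_k\mathrm E(\xi_{nk}^2\mid\mathcal F_{n,k-1})\to1$ in probability and $\sum_k\mathrm E\xi_{nk}^4\to0$, then $\sum_k\xi_{nk}\xrightarrow{\mathcal L}N(0,1)$.*

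*Proof of Proposition 3* We have $K_n=\sum_id_i+\sum_ir_i$. The first sum has mean $p$ and variance at most $\varepsilon$, so it equals $p+o_p(1)$. For the second,

$$
\frac1{\sqrt{2p}}\sum_{i=1}^nr_i=\sum_{k=1}^{n-1}\xi_{nk},\qquad\xi_{nk}=\frac{\sqrt2}{n\sqrt p}\,Y_{k+1}^{\mathsf T}W_k .
$$

The $\xi_{nk}$ are martingale differences for $\mathcal F_{nk}=\sigma(Y_1,\ldots,Y_{k+1})$. Lemma 2(ii) gives $\sum_k\mathrm E\xi_{nk}^4\le16\varepsilon/p^2\to0$. The conditional variances sum to

$$
V_n=\frac2{n^2p}\sum_{k=1}^{n-1}\|W_k\|^2,\qquad\text{with}\quad\mathrm EV_n=1-\frac1n .
$$

In the expansion $\|W_k\|^2=\sum_{i\le k}\|Y_i\|^2+2\sum_{i<j\le k}Y_i^{\mathsf T}Y_j$, the terms are uncorrelated and $\mathrm E(Y_1^{\mathsf T}Y_2)^2=p$. Hence

$$
\operatorname{Var}(\|W_k\|^2)\le k\kappa_n+2k^2p\le3n^2p .
$$

By the triangle inequality in $L^2$, $\operatorname{Var}(V_n)\le12/p\to0$. Thus $V_n\to1$ in probability, and the martingale central limit theorem completes the proof. $\square$

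### 5.2 Appendix B: Proof of Proposition 1

The proof of Proposition 2 shows that $S_n$ is nonsingular with probability tending to one, that $T_n=O_p(p)$, and that $\mathrm{EL}_n-T_n=o_p(\sqrt p)$. When $S_n$ is nonsingular, $T_n=n\bar Y^{\mathsf T}S_n^{-1}\bar Y$. If also $T_n<n$, the Sherman–Morrison formula gives $T_{nc}=T_n/(1-T_n/n)$. Since $p^2\le\kappa_n=o(n)$,

$$
T_{nc}-T_n=\frac{T_n^2}{n-T_n}=O_p(p^2/n)=o_p(1). \qquad\square
$$
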